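# Decomposing sensory information under the chain rule: uniqueness theorems and a square-root law for negative attributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual information measures how much a neural population transmits, and a decomposition over stimuli and features is meant to say what it transmits. We study decompositions that obey the chain rule for each stimulus, with conditional information computed from the conditional distribution. For finite sets of stimuli and responses, five axioms that mention no noise model leave exactly one decomposition: the reduction in Gaussian denoising error proposed by Kong et al. If only stimuli are resolved, then completeness, positivity, the chain rule and indifference to irrelevant pixels single out the specific surprise, for arbitrary priors and finite responses. If pixels are resolved too, these four requirements are inconsistent. On $d$ binary pixels, every complete map that obeys the chain rule and ignores irrelevant pixels has a worst-case absolute mass of at least $\sqrt d/13$ times the information it decomposes. The denoising decomposition never exceeds $15\sqrt d$ times that information, so it is optimal up to a constant.

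## 1 Introduction

Which stimuli, and which parts of them, account for the information in a neural response? Many formulas average to the mutual information, and they can give opposite answers about the same neuron (DeWeese and Meister, 1999; Butts, 2003).

Laquitaine et al. (2025) proposed to choose among them by axioms. They constructed a decomposition, $I_{local}$, that is non-negative for every image and pixel, and left open whether axioms can determine a decomposition uniquely. Their work also reveals a tension. Of two earlier pixel maps due to Kong et al. (2024), one takes negative values and the other is not additive. Their own map requires responses to stimuli drawn from a denoising posterior, a step so costly that they approximate it. It was not known whether a better construction could avoid all three defects.

We answer both questions when additivity is taken to be the chain rule in its usual, conditional form.

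- **Uniqueness.** On finite stimulus and response sets, five axioms determine the attribution to every stimulus and every linear feature (Theorem 1). The solution is the signed map of Kong et al. Gaussian noise appears in none of the axioms. It emerges from requiring that the attributions add up in every orthonormal basis.
- **Positivity over stimuli.** The specific surprise is the only complete, non-negative, additive decomposition over stimuli that ignores irrelevant pixels (Theorem 2).
- **Positivity over pixels.** No such decomposition exists over stimuli and pixels jointly. With $d$ binary pixels, the least possible worst-case cancellation between positive and negative attributions is of order $\sqrt d$, and the map of Theorem 1 attains this order (Theorem 3).

The last two results have versions under the weaker additivity of Laquitaine et al., for rules that average a score over the trials on which a stimulus was shown (Corollary 4). In that sense the three defects cannot all be avoided.

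## 2 Desired properties of a decomposition over stimuli and features

An *experiment* is a pair $(X,R)$, consisting of a stimulus in some $\mathbb R^d$ and a response. Unless stated otherwise, both take finitely many values. This covers every ensemble of digital images. We write $p$ for the prior, $p_r$ for the posterior given $R=r$, and $h$ for the binary entropy. Logarithms are natural.

A *feature* is a unit vector $u$, and the standard basis vectors are *pixels*. A *decomposition* assigns a real number $I_u(x;R)$ to each experiment, each stimulus $x$ of positive probability and each feature. It depends only on the joint law, and not on the names of the response values. We write $I_i$ for pixel $i$, and $I_S=\sum_{i\in S}I_i$ for a set of pixels. The *total* of a feature is $\bar I_u(R)=\mathbb E\,I_u(X;R)$.

An image can be analysed in pixels, wavelets or principal components, and the attributions should add up in each case.

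- **Axiom 1: Completeness.** For every orthonormal basis $(u_i)$, we have $\sum_i\bar I_{u_i}(R)=I(R;X)$.

Recording two neurons together should give the same result as recording one, updating the prior, and recording the other.

- **Axiom 2: Additivity.** For any two responses,
$$I_u(x;R,R')=I_u(x;R)+I_u(x;R'\mid R),$$
where $I_u(x;R'\mid R)=\sum_r p(r|x)\,I_u(x;R'\mid R=r)$. Each term of the sum is the same rule applied to the law of $(X,R')$ given $R=r$.

A part of the stimulus that is independent of everything else should play no role.

- **Axiom 3: Irrelevance.** Suppose the projection of $X$ on a subspace $E$ is independent of the pair formed by $R$ and the projection on $E^\perp$. Then (a) $I_u=0$ for $u\in E$. Moreover (b), if $E$ is spanned by pixels, deleting them leaves $I_u$ unchanged for $u\perp E$.

Independence from $R$ alone would be too weak a hypothesis. If $R$ is the parity of two fair independent pixels, each is independent of $R$, yet one bit must be attributed.

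Next, $R$ is *less noisy* than $R'$ if it tells at least as much about every attribute of the stimulus (Körner and Marton, 1977). Precisely, $I(U;R)\ge I(U;R')$ for every joint law of $(U,X)$ on the same stimulus set, when the responses are generated from $X$ by their respective encoders.

- **Axiom 4: Monotonicity.** If $R$ is less noisy than $R'$, then $\bar I_u(R)\ge\bar I_u(R')$ for every $u$.

Theorem 3 will show that positivity cannot be added to this list. We therefore use a relaxation, which any complete non-negative rule satisfies with $K=1$.

- **Axiom 5: Stability.** There is a constant $K$ such that $\mathbb E|I_S(X;R)|\le K\,I(R;X)$ for all dimensions, experiments and pixel sets $S$.

*Remark 1: Two forms of additivity.* Laquitaine et al. constrain the conditional term only through its mean and its sign. Their condition then amounts to the *local data processing inequality* $I(x;R,R')\ge I(x;R)$. Axiom 2 also specifies the conditional term, following the convention of Fano (1961). Section 5.3 returns to their form.

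*Remark 2: Additive rules are trial-wise.* Let $L_u(p;x)$ be the attribution under prior $p$ when the response is $X$ itself. By Axiom 3(a), all attributions vanish when the prior is a point mass. Expanding $I_u(x;X,R)$ in both orders therefore gives
$$I_u(x;R)=L_u(p;x)-\sum_r p(r|x)\,L_u(p_r;x). \tag{1}$$
Averaged formulas of this kind are standard (Frankel and Kamenica, 2019). In particular, an additive rule is *trial-wise*, meaning that it has the form
$$\sum_r p(r|x)\,\iota_p(x,p_r) \tag{2}$$
for some score $\iota_p$. Such a rule needs only the responses evoked by $x$ and the posteriors decoded from them.

## 3 Previous decompositions

The oldest decomposition over stimuli is the specific surprise, $I_{surp}(x)=\mathrm{KL}(p(R|x)\,\|\,p(R))$. DeWeese and Meister (1999) singled it out by positivity, and Kostal and D'Onofrio (2018) selected Kullback–Leibler measures by coordinate invariance. Neither argument covers rules that use the geometry of the stimulus space, as $I_{local}$ does. (The surprise is often called non-additive. That statement concerns pairs of stimuli, whereas Axiom 2 concerns pairs of responses.)

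To describe the diffusion-based rules, let $X_\gamma=X+\sqrt\gamma Z$, with $Z$ an independent standard Gaussian. Let $\hat x(\cdot)$ denote the conditional mean of $X$, and let $\mathcal J(x_\gamma)$ be the Fisher information matrix of $p(R|x_\gamma)$. Then $I_{local}$ gives feature $u$ the amount
$$\tfrac12\int_0^\infty\mathbb E\big[u^\top\mathcal J(X_\gamma)u\mid X=x\big]\,d\gamma .$$
The first map of Kong et al. (2024), averaged over responses, is
$$D_u(x;R)=\int_0^\infty\mathbb E\Big[\big(u\cdot(x-\hat x(X_\gamma))\big)^2-\big(u\cdot(x-\hat x(X_\gamma,R))\big)^2\,\Big|\,X=x\Big]\frac{d\gamma}{2\gamma^2}. \tag{3}$$
Their second map replaces the difference of squares by $(u\cdot(\hat x(X_\gamma,R)-\hat x(X_\gamma)))^2$. All three rules have the same totals.

**Table 1.** Properties of the diffusion-based rules. The crosses follow from Theorem 3 and Corollary 4.

| | $I_{local}$ | Second map of Kong et al. | $D$ |
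|---|:-:|:-:|:-:|
| Axioms 1, 3, 4, 5 | ✓ | ✓ | ✓ |
| Axiom 2 | ✗ | ✗ | ✓ |
| Non-negative | ✓ | ✓ | ✗ |
| Local data processing for each pixel | ✓ | ✗ | ✗ |
| Trial-wise | ✗ | ✓ | ✓ |

These formulas rest on the I-MMSE identity (Guo et al., 2005). That identity has analogues for many other kinds of noise (Aharoni and Pfister, 2026), so it does not itself favour Gaussian noise.

The closest uniqueness result is due to Azeglio et al. (2026). They start from Gaussian coarse-graining and use Čencov's theorem to characterize the matrix form of $I_{local}$. We assume no coarse-graining and reach a different rule. Unlike the axioms for integrated gradients (Sundararajan et al., 2017), ours do not start from a function whose value is to be shared out.

Positivity also conflicts with chain rules in partial information decomposition (Matthias et al., 2025; Gutknecht, 2026). Those results concern averaged redundancy and synergy. Here the averaged attributions are non-negative and additive, and the conflict appears only when stimuli and features are resolved together.

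## 4 Uniqueness of the denoising decomposition

**Theorem 1.** *On experiments with finitely many stimuli and responses, in all dimensions, $D$ is the only decomposition that satisfies Axioms 1–5.*

### 4.1 The denoising decomposition satisfies the axioms

**Proposition A.** *The rule $D$ satisfies Axioms 1–4. For every orthonormal basis,*
$$\sum_iD_{u_i}(x;R)=I_{surp}(x),\qquad\text{and}\qquad \bar D_u(R)=\tfrac12\int_0^\infty\mathbb E\big[u^\top\mathcal J(X_\gamma)u\big]\,d\gamma .$$
*For disjoint pixel sets $S_1,\dots,S_k$,*
$$\sum_{j=1}^k\mathbb E|D_{S_j}(X;R)|\le15\sqrt k\;I(R;X). \tag{4}$$

The proof is in Appendix A. The case $k=1$ of (4) is Axiom 5.

### 4.2 The axioms determine the feature totals

**Proposition B.** *Every decomposition that satisfies Axioms 1–4 has $\bar I_u=\bar D_u$.*

We outline the proof here and give it in Appendix B. Monotonicity represents each total as an integral of Fisher informations. An invertible transform turns this integral into a number $M_u(\alpha)$, defined for each distribution $\alpha$ on stimuli. Completeness forces $M_u$ to be conserved when two stimuli exchange a coordinate orthogonal to $u$. Such an exchange is an elastic collision, and collisions conserve only momentum and energy. It follows that $M_u(\alpha)$ is the fraction of the variance of $\alpha$ that lies along $u$, whatever the decomposition.

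### 4.3 The totals determine the attribution to each stimulus

We use amplification by independent copies, a familiar device in the axiomatics of information (for example Mu et al., 2021).

**Lemma 1.** *Let $\xi_1,\xi_2,\dots$ be independent, identically distributed and integrable, with mean zero. If $\mathbb E(\xi_1+\dots+\xi_n)_+$ is bounded in $n$, then $\xi_1=0$ almost surely.*

*Proof.* Symmetrization, Khintchine's inequality and Cauchy–Schwarz give, for an absolute constant $c>0$,
$$2\,\mathbb E\Big(\sum_{j\le n}\xi_j\Big)_+=\mathbb E\Big|\sum_{j\le n}\xi_j\Big|\ge c\,\mathbb E\Big(\sum_{j\le n}\xi_j^2\Big)^{1/2}\ge c\sqrt n\;\mathbb E|\xi_1|.\qquad\square$$

*Proof of Theorem 1.* Let $I$ satisfy the axioms, and put $\delta=I-D$. Then $\delta$ obeys Axioms 2 and 3, and Axiom 5 with constant $K'=K+15$. By Proposition B, its totals vanish in every experiment.

Let $A$ be a set of stimuli, and treat $1_A=1_A(X)$ as a response. Expanding $\delta_S(x;R,1_A)$ in both orders gives
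$$\delta_S(x;R)=\delta_S(x;R\mid1_A)+\delta_S(x;1_A)-\delta_S(x;1_A\mid R).$$
Multiply by $1_A(x)$ and average over $x$. The first term on the right contributes zero, since it becomes a multiple of a total in the experiment conditioned on $A$. By stability, each of the other two contributes at most $K'\log2$. Choosing $A=\{x:\delta_S(x;R)>0\}$, we obtain, in every experiment,
$$\mathbb E\,\delta_S(X;R)_+\le2K'\log2 . \tag{5}$$

Apply (5) to $n$ independent copies $(X^j,R^j)$ of an experiment, with $S$ consisting of pixel $i$ of each copy. To evaluate that pixel in copy $j$, reveal $R^j$ first. This contributes $\delta_i(x^j;R^j)$ by Axiom 3(b), and the remaining responses contribute zero by Axiom 3(a). Hence $\delta_S=\sum_j\delta_i(X^j;R^j)$, and Lemma 1 gives $\delta_i=0$. So $I$ and $D$ agree on every pixel.

It remains to treat a general feature $u$. Here we use the convention that a decomposition does not depend on which orthonormal coordinates are called pixels:
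$$I_{Ou}(Ox;R)\ \text{in the experiment }(OX,R)\quad\text{equals}\quad I_u(x;R)\ \text{in }(X,R), \tag{6}$$
for every orthogonal matrix $O$. The rule $D$ satisfies (6), because the noise in (3) is isotropic. Choosing $O$ with $Ou$ a pixel gives $I_u=D_u$. $\square$

**Scope of the last step.** Condition (6) is an assumption, and it is to be read as part of the definition of a decomposition in Theorem 1 and in the summaries of that theorem above. It is used only in the last paragraph of the proof. Without it, Axioms 1–5 determine the whole stimulus-by-pixel map $I_i(x;R)$ and the totals $\bar I_u$ of all features.

Neither additivity nor stability can be dropped. Without Axiom 2, $I_{local}$ is another solution. Without Axiom 5, one may take the potential $L_u$ of $D$ and replace it in (1) by its mean under the prior. This gives a feature-wise version of the measure of Butts (2003).

## 5 Results on positivity

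### 5.1 Decompositions over stimuli

Consider rules $I(x;R)$ that do not resolve features. Responses remain finite, but priors may be arbitrary, and identities are understood almost surely. The proof works equally well for the class of finitely supported priors, or of priors with finite variance.

**Theorem 2.** *Suppose that $I\ge0$, that $\mathbb E\,I(X;R)=I(R;X)$, and that $I$ obeys the chain rule of Axiom 2. Then, in every experiment,*
$$\mathbb E\big(I(X;R)-I_{surp}(X)\big)_+\le\log2 .$$
*If $I$ is also unchanged by deleting irrelevant pixels, as in Axiom 3(b), then $I=I_{surp}$. The specific surprise has all four properties.*

*Proof.* Let $A$ be a set of stimuli with probability $a>0$. The chain rule and completeness give
$$\mathbb E\big[1_A\,I(X;1_A,R)\big]=\mathbb E\big[1_A\,I(X;1_A)\big]+a\,I(R;X\mid X\in A). \tag{7}$$
By positivity and the chain rule, the left side is at least $\mathbb E[1_A\,I(X;R)]$. The first term on the right is at most $h(a)$. Direct calculation gives
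$$\mathbb E[1_A\,I_{surp}(X)]=a\,I(R;X\mid X\in A)+a\,\mathrm{KL}\big(p(R|A)\,\|\,p(R)\big).$$
Hence $\mathbb E[1_A(I-I_{surp})]\le h(a)\le\log2$. Taking $A=\{I>I_{surp}\}$ proves the first claim.

Under the extra hypothesis, the chain rule shows that $I$ adds over independent experiments:
$$I(x^1,x^2;R^1,R^2)=I(x^1;R^1)+I(x^2;R^2). \tag{8}$$
So does $I_{surp}$. Apply the first claim to $n$ copies and use Lemma 1. The four properties of $I_{surp}$ are standard properties of relative entropy. $\square$

These four properties therefore exclude the locality axiom of Laquitaine et al. To see this, let $X$ be standard normal and change the response from the constant $0$ to $1\{|X|<1\}$. The encoder changes only near the origin. Yet the surprise of every distant stimulus changes from $0$ to $-\log P(|X|\ge1)$.

### 5.2 Decompositions over stimuli and pixels

Now fix $d$ and consider only priors on $\{0,1\}^d$. An *additive pixel map* is a rule $I_1,\dots,I_d$ that is complete in the pixel basis, obeys Axiom 2, and obeys Axiom 3(a) for single pixels. We assume no symmetry, continuity, monotonicity or stability.

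Its *cancellation factor* $\kappa$ is the least number, possibly infinite, such that
$$\mathbb E\sum_i|I_i(X;R)|\le\kappa\,I(R;X)$$
in every experiment. A non-negative map would have $\kappa=1$.

**Theorem 3.**

*(a) For $d\ge2$, every additive pixel map takes negative values.*

*(b) Every additive pixel map has $\kappa\ge\sqrt d/13$.*

*(c) The map $D$ has $\kappa\le15\sqrt d$.*

Part (c) is the case $k=d$ of (4). Parts (a) and (b) are proved in Appendix C. The experiments needed for (b) are simple. The pixels are independent, and one neuron either thresholds a weighted sum of them, or reports that sum in finitely many bins after exponential noise.

### 5.3 Rules computed from recorded trials

We now replace Axiom 2 by the trial-wise form (2).

**Corollary 4.**

*(a) On finite experiments, $I_{surp}$ is the only trial-wise decomposition over stimuli that is complete and non-negative, obeys the local data processing inequality, and adds over independent experiments as in (8).*

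*(b) Let $X$ be uniform on $\{0,1\}^d$, with $d\ge2$. Consider a complete trial-wise pixel map whose increment $\Delta_i(x)=I_i(x;R,R')-I_i(x;R)$ vanishes whenever $X_i$ is independent of $(X_{-i},R')$ given $R$. Then some increment is negative. Moreover, a bound $\mathbb E\sum_i|\Delta_i(X)|\le\kappa\,I(R';X\mid R)$ can hold for all $R,R'$ only if $\kappa\ge\sqrt d/13$.*

*Proof.* (a) The proof of Theorem 2 applies once (7) is established. Let $R^A$ equal $R$ on $A$, and a blank symbol elsewhere. By (2), $I(x;R^A)$ equals $I(x;1_A,R)$ on $A$ and $I(x;1_A)$ off $A$. Subtracting the completeness identities for $R^A$ and $1_A$ gives (7).

(b) Let $\iota_i$ be the score of pixel $i$ under the uniform prior. For an experiment on the cube with any prior $q$, define
$$J_i(x;R')=\sum_{r'}q(r'|x)\,\iota_i(x,q_{r'})-\iota_i(x,q).$$
This obeys Axiom 2 by telescoping.

Under the uniform prior, let $R$ report a symbol $*$ with probability $q(X)$, and report $X$ otherwise. The posterior given $*$ is $q$. Generate $R'$ when $R=*$, and leave it blank otherwise. Then $\Delta_i(x)=q(x)J_i(x;R')$, and $I(R';X\mid R)$ is $2^{-d}$ times the mutual information under $q$. Thus $J$ is an additive pixel map, and it inherits any sign condition or bound on the increments. Apply Theorem 3. $\square$

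Part (b) explains the tension described in the introduction. A complete pixel map that ignores conditionally irrelevant pixels and obeys local data processing cannot have the form (2). So $I_{local}$ has no exact reformulation as an average of trial scores.

## 6 Discussion

Under Axioms 1–5, the stimulus-by-pixel decomposition of a finite experiment is determined. Its sum over pixels is the specific surprise, and its average over stimuli agrees with that of $I_{local}$. Both of these margins are non-negative. The table joining them cannot always be, and no additive map improves its worst-case cancellation by more than a constant factor.

In practice, $D$ can be evaluated from a conditional denoiser, an unconditional denoiser and the responses to the stimulus of interest. By (4), pooling pixels into $k$ regions limits cancellation to order $\sqrt k$, whatever the image size. An analyst who needs non-negative maps that obey local data processing can use $I_{local}$, at the cost of the chain rule and the trial-wise form.

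Theorem 1 is proved for finite experiments and exact denoisers. Axiom 4 is stronger than non-negativity of the totals, and we do not claim uniqueness without it. The square-root law is a worst-case statement whose sharp constant remains open. The size of the cancellation for natural images and recorded neurons is an empirical question.

## References

Aharoni, Z. and Pfister, H. D. (2026). Conservation laws for diffusion models. arXiv:2607.10067.

Azeglio, S., Laquitaine, S., Ferrari, U. and Chalk, M. (2026). A multi-scale information geometry reveals the structure of mutual information in neural populations. arXiv:2605.06304.

Butts, D. A. (2003). How much information is associated with a particular stimulus? *Network* 14.

DeWeese, M. R. and Meister, M. (1999). How to measure the information gained from one symbol. *Network* 10.

Fano, R. M. (1961). *Transmission of Information*. MIT Press.

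Frankel, A. and Kamenica, E. (2019). Quantifying information and uncertainty. *American Economic Review* 109.

Gleason, A. M. (1957). Measures on the closed subspaces of a Hilbert space. *J. Math. Mech.* 6.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51.

Gutknecht, A. J. (2026). Partial information decomposition when some sources are known: a source chain rule and a no-go theorem. arXiv:2610.33743.

Kac, M. (1956). Foundations of kinetic theory. *Proc. Third Berkeley Symposium*, vol. 3.

Kalton, N. J. (1992). Differentials of complex interpolation processes for Köthe function spaces. *Trans. AMS* 333.

Kong, X., Brekelmans, R. and Ver Steeg, G. (2023). Information-theoretic diffusion. *ICLR*.

Kong, X., Liu, O., Li, H., Yogatama, D. and Ver Steeg, G. (2024). Interpretable diffusion via information decomposition. *ICLR*.

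Körner, J. and Marton, K. (1977). Comparison of two noisy channels. In *Topics in Information Theory*. North-Holland.

Kostal, L. and D'Onofrio, G. (2018). Coordinate invariance as a fundamental constraint on the form of stimulus-specific information measures. *Biol. Cybern.* 112.

Laquitaine, S., Azeglio, S., Paris, C., Ferrari, U. and Chalk, M. (2025). Decomposing stimulus-specific sensory neural information via diffusion models. *NeurIPS*; arXiv:2505.11309.

Liptser, R. S. and Shiryaev, A. N. (2001). *Statistics of Random Processes I*. Springer.

Matthias, P. H., Makkeh, A., Wibral, M. and Gutknecht, A. J. (2025). Novel inconsistency results for partial information decomposition. arXiv:2512.16662.

Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2021). From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica* 89.

Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*. Springer.

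Sundararajan, M., Taly, A. and Yan, Q. (2017). Axiomatic attribution for deep networks. *ICML*.

Torgersen, E. (1991). *Comparison of Statistical Experiments*. Cambridge University Press.

van Dijk, M. (1997). On a special class of broadcast channels with confidential messages. *IEEE Trans. Inf. Theory* 43.

## A Proof of Proposition A

Fix a finite stimulus set $\mathcal X$. Put $t=1/\gamma$ and $Y_t=tX+Z_t$, where $Z$ is an independent Brownian motion. Then $Y_t/t$ plays the role of $X_\gamma$, and $Y_t$ is sufficient for the path up to time $t$. Let $m_t=\mathbb E[X|Y_t]$.

Nearest-neighbour decoding shows that $\mathbb E\|X-m_t\|^2\le Ce^{-ct}$, uniformly over priors on $\mathcal X$. This bound justifies the limits and differentiations under the integral below.

### A.1 Axioms 1–4

The rule $D$ has the form (1), with
$$L_u(p;x)=\tfrac12\int_0^\infty\mathbb E\big[(u\cdot(x-m_t))^2\mid X=x\big]\,dt .$$
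So it obeys Axiom 2. Under the hypothesis of Axiom 3, the posterior given $(Y_t,R)$ factorizes over $E$ and $E^\perp$. The first factor does not involve $R$, and the second does not involve the part of $Y_t$ in $E$. This gives both parts of that axiom.

Given $X=x$, Itô's formula yields
$$d\log p(x|Y_t)=(x-m_t)\cdot dZ_t+\tfrac12\|x-m_t\|^2dt,$$
and $p(x|Y_t)\to1$. Taking expectations gives $\sum_iL_{u_i}(p;x)=-\log p(x)$, as in Kong et al. (2023). Hence $\sum_iD_{u_i}=I_{surp}$, which implies Axiom 1.

By the orthogonality principle, the integrand of $\bar D_u$ is $\mathbb E\big(u\cdot(\hat x(X_\gamma,R)-\hat x(X_\gamma))\big)^2/(2\gamma^2)$. Tweedie's formula turns this into $\frac12\mathbb E[u^\top\mathcal J(X_\gamma)u]$, as in Laquitaine et al. (2025).

For an encoder $W$, write $W_r=(W(r|x))_{x\in\mathcal X}$. For a probability vector $\ell$ and a vector $v$ with zero sum, define
$$Q_W(\ell,v)=\sum_r\frac{(v\cdot W_r)^2}{\ell\cdot W_r}.$$
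This is the second derivative, in direction $v$, of minus the response entropy as a function of the input law $\ell$. The quantity $I(U;R)$ is a Jensen gap of the same function. Consequently (van Dijk, 1997),
$$W\text{ is less noisy than }W'\iff Q_W\ge Q_{W'}\text{ at all strictly positive }\ell. \tag{9}$$
Now $u^\top\mathcal J(y)u=Q_W(\ell,v)$, where $\ell=p(\cdot\,|X_\gamma=y)$ and $v$ is the derivative of $\ell$ in $y$ along $u$. Axiom 4 follows.

### A.2 The bound (4)

Define $\Phi_S(p)=\big(p(x)L_S(p;x)\big)_{x\in\mathcal X}$. This vector is continuous on the closed simplex and smooth in its interior.

Take $p$ in the interior and a function $f$ with $\mathbb E_pf=0$. Set
$$f_t=\mathbb E[f(X)|Y_t],\qquad c_t=\mathrm{Cov}(f(X),X\mid Y_t),$$
and let $c_t^S$ be the projection of $c_t$ on the pixels in $S$. Under the prior $p(1+sf)$, the posterior mean is $m_t+sc_t/(1+sf_t)$. The law of $Y$ given $X$ does not depend on $s$. Differentiating twice at $s=0$ gives
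$$\Phi_S''(x)=p(x)\,\mathbb E\Big[\int_0^\infty\Big(\|c_t^S\|^2-2(f(x)-f_t)\,c^S_t\cdot(x-m_t)\Big)dt\,\Big|\,X=x\Big].$$

The innovation $B_t=Y_t-\int_0^tm_s\,ds$ is a Brownian motion in the filtration of $Y$. The filtering equation reads $df_t=c_t\cdot dB_t$ (Liptser and Shiryaev, 2001), with $f_0=0$ and $f_\infty=f(X)$. Put
$$\sigma^2=\mathbb E_pf^2,\qquad \sigma_S^2=\mathbb E\int_0^\infty\|c_t^S\|^2dt .$$
By the Itô isometry, $\sum_j\sigma_{S_j}^2\le\sigma^2$.

We have $(X-m_t)\,dt=dB_t-dZ_t$, and the square-integrable integrals against $dZ$ have mean zero given $X$. Therefore
$$\|\Phi_S''\|_1\le\sigma_S^2+2\,\mathbb E\Big|f(X)\int c_t^S\cdot dB_t\Big|+2\,\mathbb E\Big|\int f_t\,c_t^S\cdot dB_t\Big|.$$
The middle term is at most $2\sigma\sigma_S$.

For the last term we use Lenglart's inequality: $\mathbb E\sup|N|\le3\,\mathbb E\langle N\rangle_\infty^{1/2}$ for a continuous martingale $N$ started at zero (Revuz and Yor, 1999, §IV.4). With Doob's bound $\|\sup_t|f_t|\|_2\le2\sigma$, it shows that the last term is at most $12\sigma\sigma_S$. Thus $\|\Phi_S''\|_1\le15\sigma\sigma_S$, and Cauchy–Schwarz gives
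$$\sum_j\|\Phi_{S_j}''\|_1\le15\sqrt k\;\mathbb E_pf^2. \tag{10}$$

Finally, $p\,D_S(\cdot\,;R)=\Phi_S(p)-\sum_rp(r)\Phi_S(p_r)$. Apply Taylor's formula along each segment $p+s(p_r-p)$. The linear terms cancel on averaging over $r$. By (10), the remainders for response $r$ have total norm at most
$$15\sqrt k\int_0^1(1-s)\sum_x\frac{(p_r(x)-p(x))^2}{p(x)+s(p_r(x)-p(x))}\,ds=15\sqrt k\;\mathrm{KL}(p_r\|p).$$
Averaging over $r$ proves (4). $\square$

## B Proof of Proposition B

By Axiom 3(b), we may append constant pixels and assume $d\ge3$. As in Gleason's theorem (1957), three dimensions let a feature belong to many different bases. Since $D$ satisfies Axioms 1–4, it suffices to show that these axioms determine the totals.

Put $H_u(p)=\mathbb E_pL_u(p;X)$. Extend both $H_u$ and the Shannon entropy $H$ to finitely supported non-negative measures $w$, so that they are homogeneous of degree one. Write $|w|$ for the mass of $w$. Averaging (1) gives
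$$\bar I_u(R)=H_u(p)-\sum_rH_u\big(p(\cdot\,,r)\big). \tag{11}$$

Comparison with a constant response in Axiom 4 shows that totals are non-negative. So $H_u$ is non-negative and superadditive. Since $\sum_iH_{u_i}=H$ in every orthonormal basis, the same is true of $H-H_u$. Hence
$$0\le H_u(w')-H_u(w)\le H(w')-H(w)\qquad\text{for }w\le w'. \tag{12}$$
In particular, $H_u$ is continuous on the measures carried by any fixed finite set. By Axiom 3(a), $H_u(w)=0$ whenever $u\cdot x$ is constant on the support of $w$.

### B.1 An integral representation

For a measure $m$ and a function $g$ on a finite set, let
$$V_m(g)=\min_c\sum_xm_x(g_x-c)^2 .$$
Products such as $w\ell$ are taken coordinatewise.

**Lemma 2.** *For each feature $u$ and each finite set $\mathcal X$ with at least two points, there is a finite measure $\mu_u$ on pairs $(\ell,g)\in[0,\infty)^{\mathcal X}\times\mathbb R^{\mathcal X}$ such that*
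$$H_u(w)=\int V_{w\ell}(g)\,d\mu_u\qquad\text{for all }w\in[0,\infty)^{\mathcal X}. \tag{13}$$
*For $\mu_u$-almost every pair, $g_x=g_y$ whenever $u\cdot x=u\cdot y$ and $\ell_x\ell_y>0$.*

*Proof.* Use the uniform prior on $\mathcal X$, and write $\bar I_u(W)$ for the total under encoder $W$. Let $\Omega$ be the compact set of pairs $(\ell,v)$, where $\ell$ is a probability vector and $v$ is a unit vector with zero sum. If $W$ has strictly positive entries, then $Q_W$ is continuous on $\Omega$.

Suppose that $\sum_ka_kQ_{W_k}\ge\sum_kb_kQ_{W_k'}$ for such encoders, with $a_k,b_k\ge0$. Rescale so that both sets of weights sum to at most one. Consider the encoder that picks $k$ with probability $a_k$ and reports $k$ together with the output of $W_k$, and otherwise reports a blank. Its $Q$ is $\sum_ka_kQ_{W_k}$, and by (11) its total is $\sum_ka_k\bar I_u(W_k)$. Do the same for the right side. Then (9) and Axiom 4 give $\sum_ka_k\bar I_u(W_k)\ge\sum_kb_k\bar I_u(W_k')$.

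So $Q_W\mapsto\bar I_u(W)$ defines a positive linear functional on a subspace of $C(\Omega)$. This subspace contains a strictly positive function, namely $Q_W$ for a slightly noisy identity encoder. By the M. Riesz extension theorem and the Riesz representation theorem, there is a finite measure $\mu$ on $\Omega$ with
$$\bar I_u(W)=\int Q_W\,d\mu. \tag{14}$$

For a general encoder $W$, let $W^\epsilon$ replace its output by a uniform symbol with probability $\epsilon$. As $\epsilon\downarrow0$, the function $Q_{W^\epsilon}$ increases to $Q_W$, with the conventions $0/0=0$ and $c/0=\infty$ for $c>0$. The totals converge by continuity. So (14) holds for every encoder.

For the identity encoder, (14) shows that $\sum_xv_x^2/\ell_x$ is integrable. We may therefore write $v=\ell g$ almost everywhere, with $g_x=0$ where $\ell_x=0$.

Given $0\le w\le1$, let $W$ report a symbol $*$ with probability $w_x$, and report $x$ otherwise. Then
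$$Q_{\rm id}-Q_W=V_{w\ell}(g),\qquad \bar I_u({\rm id})-\bar I_u(W)=H_u(w)/|\mathcal X|.$$
This proves (13) with $\mu_u=|\mathcal X|\,\mu$, and homogeneity extends it to all $w$. For the last claim, apply (13) to $w=1_{\{x,y\}}$, for which $H_u(w)=0$. $\square$

### B.2 A transform of the totals

The next construction is modelled on the Hellinger transform of an experiment (Torgersen, 1991). Let $\alpha$ be a probability vector whose support $T$ has $n\ge2$ points, and write $w^\alpha=\prod_{x\in T}w_x^{\alpha_x}$. For $F$ homogeneous of degree one, define
$$\widetilde F(w)=\sum_{A\subseteq T}(-1)^{|A|}F(w1_A),\qquad \mathcal M_\alpha F=\int\widetilde F(w)\,w^{-\alpha}\,d\omega(w).$$
The integral runs over rays in $(0,\infty)^T$. The measure $\omega$ is Lebesgue measure in the coordinates $\log(w_x/w_{x_0})$, for a fixed $x_0\in T$. It is invariant under $w\mapsto w\ell$ for strictly positive $\ell$.

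To check convergence, let $x$ be a point of least weight, and pair each set $A\not\ni x$ with $A\cup\{x\}$. Using (12), we obtain
$$|\widetilde H_u(w)|,\ |\widetilde H(w)|\le2^nw_{\min}\Big(1+\log\frac{|w|}{w_{\min}}\Big),\qquad |\widetilde V_w(g)|\le2^nw_{\min}\,\mathrm{osc}_T(g)^2, \tag{15}$$
where $\mathrm{osc}_T(g)=\max_Tg-\min_Tg$. Since $w_{\min}w^{-\alpha}\le(w_{\min}/w_{\max})^{\min_T\alpha}$, these transforms converge absolutely and are continuous in $\alpha$.

The constant $c_\alpha=\mathcal M_\alpha H$ is positive. Indeed, the formula $s\log s=\int_0^\infty\big(e^{-ts}-1+s(1-e^{-t})\big)t^{-2}dt$ gives
$$\widetilde H(w)=\int_0^\infty\prod_{x\in T}(1-e^{-tw_x})\,\frac{dt}{t^2}>0 .$$
Set $M_u(\alpha)=\mathcal M_\alpha H_u/c_\alpha$. In every orthonormal basis,
$$\sum_iM_{u_i}(\alpha)=1. \tag{16}$$

**Lemma 3.** *For any finite $\mathcal X\supseteq T$ and any measure $\mu_u$ given by Lemma 2,*
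$$M_u(\alpha)=\int\ell^\alpha\,\mathrm{Var}_\alpha(g)\,d\mu_u. \tag{17}$$

*Proof.* For small $s$, invariance of $\omega$ shows that the transform of $w\mapsto H(w(1+sg))$ is $c_\alpha(1+sg)^\alpha$. At $s=0$, the second derivative of $H(w(1+sg))$ is $-V_w(g)$, and that of $(1+sg)^\alpha$ is $-\mathrm{Var}_\alpha(g)$. The second difference quotients are dominated by means of (15). Hence the transform of $w\mapsto V_w(g)$ is $c_\alpha\mathrm{Var}_\alpha(g)$.

By invariance again, the transform of $w\mapsto V_{w\ell}(g)$ is $c_\alpha\ell^\alpha\mathrm{Var}_\alpha(g)$. This also holds if $\ell$ vanishes somewhere on $T$, because both sides are then zero.

It remains to exchange $\mathcal M_\alpha$ with the integral in (13). For $n=2$ we have $\widetilde V=V\ge0$, so Tonelli's theorem applies. In particular,
$$\int\ell_x^a\,\ell_z^{1-a}(g_x-g_z)^2\,d\mu_u<\infty\qquad(x\ne z,\ 0<a<1).$$
For general $n$, by (15), Fubini's theorem applies provided that $\ell^\alpha\mathrm{osc}_T(g)^2$ is integrable. Comparing each point with one at which $\ell$ is largest on $T$ gives
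$$\ell^\alpha\,\mathrm{osc}_T(g)^2\le4\sum_{x\ne z\in T}\ell_x^{\alpha_x}\ell_z^{1-\alpha_x}(g_x-g_z)^2,$$
and the right side is integrable. $\square$

### B.3 Conservation under collisions

**Lemma 4.** *If $\alpha$ and $\beta$ have the same marginal along every vector of an orthonormal basis $(u_i)$, then $M_{u_i}(\alpha)=M_{u_i}(\beta)$ for all $i$.*

*Proof.* Let $\mathcal X$ be the union of the two supports. Let $a$, $b$ and $c$ be the integrands in (17) for $\alpha$, $\beta$ and $(\alpha+\beta)/2$. We claim that $c=\sqrt{ab}$ almost everywhere for each $\mu_{u_i}$.

If $\ell$ is strictly positive, then $g$ is a function of $u_i\cdot x$ by Lemma 2. The three variances then agree, and the claim holds. Otherwise $c=0$, and at least one of $a,b$ is zero.

By (16),
$$\sum_i\int(\sqrt a-\sqrt b)^2\,d\mu_{u_i}=1+1-2=0 .$$
So $a=b$ almost everywhere for each $\mu_{u_i}$. $\square$

A *collision* replaces two vectors $y,z$ of a list by $y',z'$, where $y'+z'=y+z$ and $\|y'-z'\|=\|y-z\|$. Thus $y'$ may be any point of the sphere with diameter $[y,z]$. If $y'\neq y$, the collision exchanges the components of $y$ and $z$ along $y'-y$, and leaves their other components fixed. The following fact is familiar from kinetic theory (Kac, 1956).

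**Lemma 5.** *In dimension at least two, any two lists of $N$ vectors with the same sum and the same sum of squared norms are joined by finitely many collisions.*

*Proof.* Translate so that the sum is zero. Suppose at least three vectors are non-zero. Since the sum vanishes, some pair satisfies $y\cdot z<0$. Let $v$ be a third non-zero vector.

The origin lies inside the sphere with diameter $[y,z]$, so a collision can make $y'$ orthogonal to $v$. A second collision replaces $(y',v)$ by $(0,y'+v)$. This lowers the number of non-zero vectors.

Repeating, we reach $(y,-y,0,\dots,0)$ in some order, with $\|y\|$ fixed by the sum of squares. One more collision points $y$ in any chosen direction. Transpositions are also collisions, and every collision is reversible. $\square$

Now let $\alpha$ be the empirical distribution of points $x_1,\dots,x_N$, not all equal. A collision between their projections on $u^\perp$ exchanges two components along some unit vector $u'\perp u$. It therefore preserves the marginals in any orthonormal basis containing $u$ and $u'$.

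Since $\dim u^\perp\ge2$, Lemmas 4 and 5 apply. They show that $M_u(\alpha)$ depends only on the list $(u\cdot x_j)_j$, the mean of $\alpha$ and its total variance.

### B.4 Identification of the totals

Fix $N\ge2$, the mean, a positive total variance and an orthonormal basis. Describe a configuration by its centred coordinate lists $a_1,\dots,a_d\in\mathbb R^N$, scaled so that $\sum_i\|a_i\|^2=1$. Every such family of centred lists occurs.

We have shown that $M_{u_i}(\alpha)=\phi_i(a_i)$ for some functions $\phi_i$. They satisfy
$$\phi_i\ge0,\qquad\phi_i(0)=0,\qquad\sum_i\phi_i(a_i)=1 .$$

Configurations with at most two non-zero lists show that $\phi_i(a)=f_i(\|a\|^2)$, with $f_i(s)=1-f_k(1-s)$ for every $k\ne i$. Since $d\ge3$, all the $f_i$ equal one function $f$. Configurations with three lists then give
$$f(s)+f(t)=1-f(1-s-t)=f(s+t)\qquad(s,t\ge0,\ s+t\le1).$$
As $f\ge0$ and $f(1)=1$, it follows that $f(s)=s$. Therefore
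$$M_u(\alpha)=\frac{\mathrm{Var}_\alpha(u\cdot x)}{\operatorname{tr}\mathrm{Cov}_\alpha(x)}. \tag{18}$$
This holds for rational weights, and by continuity for all weights.

Finally, let $F$ be the difference between the functions $H_u$ of two decompositions. By (18), $\mathcal M_\alpha F=0$ for every $\alpha$ with support $T$. In logarithmic coordinates, $\mathcal M_\alpha F$ is the two-sided Laplace transform of the continuous function $\widetilde F$. It converges absolutely and vanishes on an open set, so $\widetilde F=0$.

Since $F$ vanishes on point masses, induction on $|T|$ gives $F=0$. By (11), the two decompositions have the same totals. $\square$

## C Proof of Theorem 3(a) and (b)

### C.1 Independent pixels

Formula (1) holds for any additive pixel map. Suppose the pixels are independent under $p$. The response $X_{-i}$ gives nothing to pixel $i$, so by (1), $L_i(p;x)$ is unchanged by conditioning on $X_{-i}=x_{-i}$. We may therefore write
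$$L_i(p;x)=\lambda_{i,y,b}(\theta),\qquad y=x_{-i},\quad b=x_i,\quad\theta=P(X_i=b).$$
When only pixel $i$ varies, the other pixels receive nothing. Completeness then gives
$$\theta\,\lambda_{i,y,b}(\theta)+(1-\theta)\,\lambda_{i,y,1-b}(1-\theta)=h(\theta)\quad(0<\theta<1),\qquad\lambda_{i,y,b}(1)=0. \tag{19}$$

### C.2 Negative values are unavoidable

Suppose the map is non-negative. By (19), $\lambda_{i,y,b}(\theta)\le h(\theta)/\theta$, which tends to zero as $\theta\to1$.

Let $p^\tau$ make the first two pixels independent Bernoulli($\tau$) variables, and set the other pixels to zero. For every $\tau\in(0,1)$, conditioning on $X_1\ne X_2$ gives the same distribution $\nu$, uniform on two stimuli. For either stimulus $x$, positivity and (1) give
$$0\le L_i(\nu;x)\le L_i(p^\tau;x).$$
For $i=1,2$, let $\tau\to x_i$. The right side tends to zero, so $L_i(\nu;x)=0$. The other pixels are constant and also receive zero. This contradicts completeness, because $H(\nu)=\log2$. Part (a) follows.

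### C.3 Small cancellation limits dependence on the prior

Assume from now on that $\kappa<\infty$. The next lemma is related to Kalton's (1992) theory of centralizers, of which $w\mapsto w\log w$ is the basic example.

**Lemma 6.** *For priors $p$ and $q$ on the cube, with $p$ of full support,*
$$\mathbb E_q\sum_i|L_i(q;X)-L_i(p;X)|\le\Big(1+\frac\pi{\sqrt3}\Big)\kappa\sqrt{\chi^2(q\|p)}.$$

*Proof.* Write $f=q/p=\sum_k\eta_k1_{A_k}$, where $\eta_k>0$ and the $A_k$ are the nested upper level sets of $f$. Put $s_k=p(A_k)$.

Under the prior $q$, let $T$ be the response with joint law $P(X=x,T=k)=\eta_k\,p(x)1_{A_k}(x)$. Its posteriors are $p(\cdot\,|A_k)$. These are also posteriors of the responses $1_{A_k}$ under the prior $p$. Eliminating them from (1), and marking priors by superscripts, gives
$$q(x)\big[L_i(q;x)-L_i(p;x)\big]=q(x)\,I_i^q(x;T)-\sum_k\eta_k\,p(x)1_{A_k}(x)\,I_i^p(x;1_{A_k}).$$

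The response $1_{A_k}$ carries information $h(s_k)$. For $T$ we have
$$I(T;X)\le\sum_k\eta_ks_k\,\mathrm{KL}\big(p(\cdot\,|A_k)\,\|\,p\big)=-\sum_k\eta_ks_k\log s_k .$$
So the left side of the lemma is at most $\kappa\sum_k\eta_k\psi(s_k)$, where $\psi(s)=h(s)-s\log s$.

The function $f^*(s)=\sum_k\eta_k1\{s<s_k\}$ on $[0,1]$ has the same distribution as $f$ under $p$. Since $\psi(0)=\psi(1)=0$,
$$\sum_k\eta_k\psi(s_k)=\int_0^1(f^*-1)\,\psi'\,ds\le\sqrt{\chi^2(q\|p)}\;\|\psi'\|_2 .$$
Finally, $\|\psi'\|_2\le\|h'\|_2+\|1+\log s\|_2=\pi/\sqrt3+1$. $\square$

### C.4 Moving all pixels at once

Moving the probability of every pixel by about $\epsilon$ changes $\sqrt{\chi^2}$ by about $\epsilon\sqrt d$. We show that, on average, it changes the attributions by about $\epsilon d$.

Put $\epsilon=\pi/(4n)$ and $\theta_k=\cos^2(k\epsilon)$, so that $\theta_0=1$ and $\theta_n=1/2$. Independently for each pixel $j$, draw $b_j\in\{0,1\}$ and $k_j\in\{0,\dots,n-1\}$ uniformly. Define product priors by
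$$q(X_j=b_j)=\theta_{k_j},\qquad p(X_j=b_j)=\theta_{k_j+1}.$$
For a single pixel, the $\chi^2$ divergence is
$$\frac{(\theta_k-\theta_{k+1})^2}{\theta_{k+1}(1-\theta_{k+1})}=\frac{4\sin^2\epsilon\;\sin^2((2k+1)\epsilon)}{\sin^2((2k+2)\epsilon)}\le4\epsilon^2 .$$
Hence $\chi^2(q\|p)\le(1+4\epsilon^2)^d-1$.

Now draw $X$ from $q$, and average over all the random choices. The vector $X_{-i}$ is independent of $(b_i,k_i,X_i)$, so we may condition on $X_{-i}=y$. Given $(b_i,k_i)$, the event $X_i=b_i$ has probability at least $1/2$. Therefore the conditional mean of $|L_i(q;X)-L_i(p;X)|$ is at least
$$\frac1{4n}\sum_{b=0}^1\sum_{k=0}^{n-1}\big|\lambda_{i,y,b}(\theta_{k+1})-\lambda_{i,y,b}(\theta_k)\big|\ge\frac1{4n}\sum_{b=0}^1\lambda_{i,y,b}(\tfrac12)=\frac{\log2}{2n},$$
by telescoping and (19).

Summing over $i$ and applying Lemma 6 gives
$$\frac{d\log2}{2n}\le\Big(1+\frac\pi{\sqrt3}\Big)\kappa\,\sqrt{\Big(1+\frac{\pi^2}{4n^2}\Big)^d-1}.$$
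Letting $n\to\infty$, we conclude that
$$\kappa\ge\frac{\log2}{\pi(1+\pi/\sqrt3)}\,\sqrt d>\frac{\sqrt d}{13}.\qquad\square$$
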